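# A Short Proof of Temlyakov's Theorem on Greedy Approximation of Classes with Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that, for $1<q,p<\infty$ and $r$ above an explicit threshold, the greedy algorithm for the system $U^d$ of shifted Dirichlet kernels attains the order of best $m$-term approximation of the classes $MH_q^r$ and $MW_q^r$ in $L_p$. He also proved that for $p\ge2$ no orthonormal system gives a better order. We give a short proof of both statements, for all the parameters he considered. One argument serves both classes. It uses neither entropy numbers nor the Littlewood–Paley theorem, and Kashin's lemma on cubes is replaced by a fourth moment computation.

## 1. Introduction

The subject of this paper is $m$-term approximation of periodic functions of $d$ variables. There are two natural questions about a given class. Does keeping the $m$ largest terms of an expansion give the best possible order of error? Could another orthonormal system do better? For classes with mixed smoothness both were answered by Temlyakov [T2]. Our aim is a simpler proof of his answer.

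Functions are complex-valued and $\mathbb T^d$ carries the normalized Lebesgue measure. For a system $\mathcal D$, let $\sigma_m(f,\mathcal D)_p$ be the $L_p$-distance from $f$ to the linear combinations of $m$ elements of $\mathcal D$. Let $\sigma_m(\mathbf F,\mathcal D)_p$ be its supremum over a class $\mathbf F$.

Let $r>0$. The class $MW_q^r$ consists of the convolutions $F_r*\varphi$ with $\|\varphi\|_q\le1$, where

$$F_r(x):=\prod_{j=1}^d\Big(1+2\sum_{k\ge1}k^{-r}\cos(kx_j-\pi r/2)\Big).$$

Let $\Delta_{j,\tau}$ be the difference of order $[r]+1$ with step $\tau$ in the variable $x_j$. The class $MH_q^r$ consists of the $f$ such that $\|f\|_q\le1$ and

$$\Big\|\Big(\prod_{j\in e}\Delta_{j,\tau_j}\Big)f\Big\|_q\le\prod_{j\in e}|\tau_j|^r$$

for all nonempty $e\subset\{1,\dots,d\}$ and all steps $\tau_j$.

The orthonormal system $U^d=\{U_I\}$ is defined at the end of this section. Put $f_I:=\langle f,U_I\rangle$. The greedy approximant $G_m^p(f,U^d)$ is the sum of the $m$ terms $f_IU_I$ of largest $L_p$-norm, with ties broken arbitrarily. Throughout, $m\ge2$, and the constants in $\ll$ and $\asymp$ depend only on $d$ and the exponents involved.

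**Theorem 1.1.** *Let $1<q,p<\infty$ and $p^*:=\max(p,2)$. If $r>(p^*/q-1)_+/p$, then*

$$\sup_{f\in MH_q^r}\|f-G_m^p(f,U^d)\|_p\asymp\sigma_m(MH_q^r,U^d)_p\asymp m^{-r}(\log m)^{(d-1)(r+1/2)}.\tag{1.1}$$

*If $r>(p^*/\min(q,2)-1)/p$, then*

$$\sup_{f\in MW_q^r}\|f-G_m^p(f,U^d)\|_p\asymp\sigma_m(MW_q^r,U^d)_p\asymp m^{-r}(\log m)^{(d-1)r}.\tag{1.2}$$

**Theorem 1.2.** *Let $1\le q<\infty$ and $r>0$. Uniformly over all orthonormal systems $\Phi$ in $L_2(\mathbb T^d)$,*

$$\sigma_m(MH_q^r,\Phi)_2\gg m^{-r}(\log m)^{(d-1)(r+1/2)},\qquad \sigma_m(MW_q^r,\Phi)_2\gg m^{-r}(\log m)^{(d-1)r}.$$

Hence, under the hypotheses of Theorem 1.1 with $p\ge2$, the system $U^d$ is optimal in order among orthonormal systems.

These statements contain Theorems 2.3, 3.3 and 4.4 of [T2]. For $p\ge2$ the conditions in Theorem 1.1 are exactly those of [T2]. For $p<2$ both read $r>(2/q-1)_+/p$, while [T2] assumes $r>(\max(2/q,2/p)-1)/p$. The two agree if $q\le p$, and ours is weaker if $q>p$. The separate results of [T2] on individual functions and on bilinear approximation are not considered here.

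In [T2] the upper estimates are proved for each class separately, by a counting lemma, a remainder lemma and a division into cases. They rest on the multivariate Littlewood–Paley theorem. The lower bounds for $U^d$ come from lower bounds for entropy numbers in $L_1$ and a theorem that transfers them to $m$-term approximation. Theorem 1.2 is deduced there from a lemma of Kashin [K]. Later, Balgimbayeva [B] studied greedy approximation by $U^d$ on the Besov and Lizorkin–Triebel scales. Hansen and Sickel [HS] treated best $m$-term approximation by tensor product wavelets through sequence spaces. A survey is in [DTU, Section 7.2].

Our proof rests on one inequality for a hyperbolic layer and its dual (Lemma 2.1). They place each class between an $\ell_\infty$-ball and an $\ell_u$-ball of comparable radii on every layer (Lemma 2.2). The larger ball gives the upper estimates, and the smaller gives all the lower bounds.

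The individual devices are not new:

- The expansion of an even power in Lemma 2.1 goes back to Paley [Pa]; see [Pi, Section 4].
- Section 3 follows [T2] in interpolating between $\ell_u$ and $\ell_\infty$ on the remainder. It replaces the counting lemmas by the argument of Stechkin's lemma [DTU, Section 7.4].
- The cube in Section 4 is the one used in [T2] for Theorem 1.2, following [K]. Averaging over the vertices of a cube appears in a similar role in [Do].
- Testing a remainder against a polynomial of small dual norm is standard; see, for example, [T3, Theorem 2.3].

We now define the system. Put $\rho(0):=\{0\}$ and $\rho(\pm j):=\{\pm k:2^{j-1}\le k<2^j\}$ for $j\ge1$. For $s\in\mathbb Z^d$ put

$$\rho(s):=\rho(s_1)\times\dots\times\rho(s_d),\qquad |s|:=|s_1|+\dots+|s_d|,$$

so that $\#\rho(s)\asymp2^{|s|}$. Let $\mathcal T(s)$ be the space of polynomials with frequencies in $\rho(s)$, and let $\delta_s$ be the Fourier projection onto it. Let $X(s)$ be the grid of points $y$ with $y_j=2\pi\nu_j/\#\rho(s_j)$, where $\nu_j=0,\dots,\#\rho(s_j)-1$. For $I=(s,y)$ with $y\in X(s)$, set

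$$U_I(x):=(\#\rho(s))^{-1/2}\sum_{k\in\rho(s)}e^{i(k,x-y)},\qquad\text{so that}\qquad f_I=(\#\rho(s))^{-1/2}\delta_s(f)(y).$$

For fixed $s$ these functions form an orthonormal basis of $\mathcal T(s)$. In [T2] they are labeled by dyadic parallelepipeds of volume $2^{-|s|}$.

Besides the Riesz–Thorin theorem, we use four classical facts about single blocks. Here $1<p<\infty$ and $t\in\mathcal T(s)$.

**(A)** $\|\delta_s(f)\|_p\ll\|f\|_p$.

**(B)** $\|t\|_p^p\asymp2^{-|s|}\sum_{y\in X(s)}|t(y)|^p$.

**(C)** $\|F_r*t\|_p\asymp2^{-r|s|}\|t\|_p$.

**(D)** If $f\in MH_p^r$, then $\|\delta_s(f)\|_p\ll2^{-r|s|}$. Conversely, if $\|\delta_s(f)\|_p\le2^{-r|s|}$ for all $s$, then $cf\in MH_p^r$ with $c=c(d,p,r)>0$.

Facts (A) and (B) are the theorems of M. Riesz and Marcinkiewicz [Z, Ch. VII and Ch. X, §7], applied in each variable. Fact (C) follows from the theorem of M. Riesz by Abel summation in each variable: on $\rho(j)$ the univariate multiplier has constant argument and monotone modulus of order $2^{-r|j|}$. Fact (D) is the usual description of $MH_p^r$ [T1, p. 197]. By (A), it does not matter that our blocks are split according to signs.

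Since $U_I$ vanishes at all points of $X(s)$ except $y$, (B) gives

$$\|U_I\|_p\asymp2^{|s|(1/2-1/p)}.\tag{1.3}$$

## 2. Estimates on a Hyperbolic Layer

For $l\ge0$ let

$$D_l:=\{I=(s,y):|s|=l\},\qquad N_l:=\#D_l,\qquad M_l:=(l+1)^{d-1}.$$

The number of $s$ with $|s|=l$ is of order $M_l$, so $N_l\asymp2^lM_l$. Define

$$f^l:=\sum_{I\in D_l}f_IU_I,\qquad [f]_{l,u}:=\Big(\frac1{N_l}\sum_{I\in D_l}|2^{l/2}f_I|^u\Big)^{1/u},$$

with the maximum in place of the mean when $u=\infty$. These means are nondecreasing in $u$. By (B),

$$[f]_{l,u}^u\asymp\frac1{M_l}\sum_{|s|=l}\|\delta_s(f)\|_u^u,\qquad1<u<\infty.\tag{2.1}$$

**Lemma 2.1.** *For $1<u\le2\le v<\infty$ we have*

$$\|f^l\|_v\ll M_l^{1/2}[f]_{l,v},\qquad M_l^{1/2}[f]_{l,u}\ll\|f\|_u.$$

**Proof.** First let $v$ be an even integer. We claim that for finite sums with $t_s\in\mathcal T(s)$,

$$\Big\|\sum_st_s\Big\|_v^2\ll\sum_s\|t_s\|_v^2.\tag{2.2}$$

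Treating one variable at a time, it suffices to prove this for a sum of polynomials $h_j$, $j\in\mathbb Z$, whose frequencies satisfy $k_1\in\rho(j)$. Splitting the sum into $2v$ parts, we may assume that distinct indices $j$ have absolute values at least $v$ apart.

Order the terms by increasing $|j|$, and let $P$ be the sum of those preceding $h=h_j$. The frequencies of the polynomial $|P|^{v-2}P$ satisfy

$$|k_1|<(v-1)2^{|j|-v}\le2^{|j|-1},$$

so this polynomial is orthogonal to $h$. Therefore, when $|P+h|^v$ is expanded into $2^v$ products, those with exactly one factor $h$ or $\bar h$ have integral zero. With $\alpha:=\|P\|_v$ and $\beta:=\|h\|_v$, Hölder's inequality gives

$$\|P+h\|_v^v\le\alpha^v+2^v\beta^2\max(\alpha,\beta)^{v-2}\le(\alpha^2+2^v\beta^2)^{v/2}.$$

Thus $\|P+h\|_v^2\le\|P\|_v^2+2^v\|h\|_v^2$, and (2.2) follows by induction.

By (2.2), (A) and Hölder's inequality, for arbitrary $\varphi_s\in L_v$,

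$$\Big\|\sum_{|s|=l}\delta_s(\varphi_s)\Big\|_v\ll M_l^{1/2-1/v}\Big(\sum_{|s|=l}\|\varphi_s\|_v^v\Big)^{1/v}.\tag{2.3}$$

The Riesz–Thorin theorem extends (2.3) from even $v$ to all $2\le v<\infty$. By (2.1), the choice $\varphi_s=\delta_s(f)$ gives the first inequality of the lemma. The adjoint of the operator in (2.3) is $f\mapsto(\delta_s(f))_{|s|=l}$. Taking $1/v=1-1/u$, we obtain

$$\Big(\sum_{|s|=l}\|\delta_s(f)\|_u^u\Big)^{1/u}\ll M_l^{1/u-1/2}\|f\|_u,$$

which by (2.1) is the second inequality. ∎

From now on $\mathbf F$ is either of the two classes, with $1<q<\infty$ and $r>0$. They differ only through the following data:

$$\begin{aligned}\omega_l&:=2^{-rl},&\bar q&:=q&&\text{for }\mathbf F=MH_q^r,\\ \omega_l&:=2^{-rl}M_l^{-1/2},&\bar q&:=\min(q,2)&&\text{for }\mathbf F=MW_q^r.\end{aligned}$$

Let $R_m$ denote the right-hand side of (1.1) or (1.2), respectively. If $N_n\asymp m$, then $n+1\asymp\log m$ and $2^n\asymp m(\log m)^{1-d}$. Hence

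$$M_n^{1/2}\omega_n\asymp R_m\qquad\text{whenever }N_n\asymp m.\tag{2.4}$$

**Lemma 2.2.** (i) *If $f\in\mathbf F$ and $1<u\le\bar q$, then $[f]_{l,u}\ll\omega_l$ for all $l$.*

(ii) *There is $c=c(d,q,r)>0$ such that $c\,\omega_nt\in\mathbf F$ for every $n$ and every*

$$t=2^{-n/2}\sum_{I\in D_n}a_IU_I,\qquad|a_I|\le1.$$

**Proof.** (i) We may take $u=\bar q$. For $MH_q^r$ apply (D) and (2.1). For $f=F_r*\varphi\in MW_q^r$, we get from (C), (2.1) and Lemma 2.1 that

$$[f]_{l,u}\asymp2^{-rl}[\varphi]_{l,u}\ll\omega_l\|\varphi\|_u\le\omega_l.$$

(ii) By (B) we have $\|\delta_s(t)\|_q\ll1$, so (D) settles the case of $MH_q^r$. For $MW_q^r$, write $t=F_r*\varphi$ with $\varphi=\varphi^n$, and let $v:=\max(q,2)$. By Lemma 2.1, (2.1) and (C),

$$\|\varphi\|_q\le\|\varphi\|_v\ll M_n^{1/2}[\varphi]_{n,v}\asymp M_n^{1/2}2^{rn}[t]_{n,v}\le1/\omega_n.\qquad∎$$

## 3. The Upper Estimates for Both Classes

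The argument works for a general thresholding rule. Fix $\gamma>0$ and weights $w_I\asymp2^{l(1/2-\gamma)}$, $I\in D_l$. Let $\Lambda$ be a set of $m$ indices with the largest values of $w_I|f_I|$, and put

$$g:=f-\sum_{I\in\Lambda}f_IU_I.$$

**Theorem 3.1.** *Let $2\le v<\infty$, $1<u\le\min(\bar q,v)$ and*

$$(r+\gamma)u>\max(1,\gamma v).\tag{3.1}$$

*Then $\|g\|_v\ll R_m$ for all $f\in\mathbf F$. The constant may also depend on the constants in the condition on $w_I$.*

**Proof.** Let $n$ be the largest integer with $N_0+\dots+N_n\le m$. It exists because $N_0=1$, and it satisfies $N_n\asymp m$. For $j\ge0$ we have

$$\omega_{n+j}\le2^{-rj}\omega_n,\qquad M_{n+j}\le(j+1)^{d-1}M_n.\tag{3.2}$$

Put $x_I:=2^{l(1/2-\gamma)}|f_I|$ for $I\in D_l$. By Lemma 2.2(i), (3.2) and (3.1),

$$\begin{aligned}\sum_{l\ge n}\sum_{I\in D_l}x_I^u&\ll\sum_{l\ge n}N_l(2^{-\gamma l}\omega_l)^u\\ &\ll N_n(2^{-\gamma n}\omega_n)^u\sum_{j\ge0}(j+1)^{d-1}2^{j(1-(r+\gamma)u)}\ll N_n(2^{-\gamma n}\omega_n)^u.\end{aligned}$$

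In particular $x_I\to0$, so the set $\Lambda$ exists.

By the choice of $n$, at least $N_n$ elements of $\Lambda$ lie in the layers $l\ge n$. One of them therefore has $x_I\ll2^{-\gamma n}\omega_n$. Since $x_I\asymp w_I|f_I|$, the same bound holds for every $I\notin\Lambda$. Also, each coefficient $g_I$ equals either $f_I$ or $0$. Thus, for all $l$,

$$[g]_{l,\infty}\ll2^{\gamma(l-n)}\omega_n,\qquad[g]_{l,u}\ll\omega_l.$$

For $l<n$ the first bound suffices. For $l=n+j$ with $j\ge0$ we combine the two:

$$[g]_{l,v}\le[g]_{l,u}^{u/v}\,[g]_{l,\infty}^{1-u/v}\ll2^{-\eta j}\omega_n,\qquad\eta:=(r+\gamma)u/v-\gamma.$$

Here $\eta>0$ by (3.1). Now Lemma 2.1, (3.2) and (2.4) give

$$\sum_{l\ge0}\|g^l\|_v\ll M_n^{1/2}\omega_n\Big(\sum_{l<n}2^{\gamma(l-n)}+\sum_{j\ge0}(j+1)^{(d-1)/2}2^{-\eta j}\Big)\ll R_m.$$

So $\sum_lg^l$ converges in $L_v$. Its sum has the Fourier coefficients of $g$ and hence equals $g$. ∎

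**Proof of the upper estimates in Theorem 1.1.** By (1.3), the algorithm $G_m^p$ corresponds to $w_I=\|U_I\|_p$ and $\gamma=1/p$. Take $v=p^*$ and $u=\min(\bar q,v)$. Since $\gamma v\ge1$, condition (3.1) reads $r>(v/u-1)/p$. For each class this is the hypothesis of Theorem 1.1. Hence

$$\sigma_m(f,U^d)_p\le\|g\|_p\le\|g\|_v\ll R_m,\qquad f\in\mathbf F.\qquad∎$$

## 4. Lower Bounds for Best $m$-Term Approximation

In this section $n$ is the least integer with $N_n\ge12m$, so again $N_n\asymp m$. By Lemma 2.2(ii) and (2.4), to obtain a lower bound of order $R_m$ it suffices to find a polynomial

$$t=2^{-n/2}\sum_{I\in D_n}\pm U_I$$

whose best $m$-term approximation error is $\gg M_n^{1/2}$.

**Theorem 4.1.** *For $1<q,p<\infty$ and $r>0$ we have $\sigma_m(\mathbf F,U^d)_p\gg R_m$.*

**Proof.** Take all signs positive. Let $P=\sum_{I\in\Lambda}c_IU_I$ be arbitrary with $\#\Lambda\le m$, and put

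$$h:=2^{-n/2}\sum_{I\in D_n\setminus\Lambda}U_I.$$

Let $p':=p/(p-1)$. Lemma 2.1 with $v=\max(p',2)$ gives $\|h\|_{p'}\ll M_n^{1/2}$. Since $h$ is orthogonal to $P$,

$$M_n\ll2^{-n}(N_n-m)\le\langle t-P,h\rangle\le\|t-P\|_p\|h\|_{p'}\ll M_n^{1/2}\|t-P\|_p.\qquad∎$$

This completes the proof of Theorem 1.1.

**Proof of Theorem 1.2.** The classes shrink as $q$ grows, so we may assume $q>1$. Write $\Phi=\{\phi_k\}$ and $N:=N_n$. Let $\psi:=\sum_{I\in D_n}\varepsilon_IU_I$ with independent uniform random signs $\varepsilon_I$, and put

$$c_k:=\langle\psi,\phi_k\rangle,\qquad b_k:=\sum_{I\in D_n}|\langle U_I,\phi_k\rangle|^2.$$

Bessel's inequality, applied to each of the two systems, gives $b_k\le1$ and $\sum_kb_k\le N$. In the expansion of $\mathbb E|c_k|^4$, only products whose four indices coincide in pairs survive. There are three pairings, so

$$\mathbb E|c_k|^4\le3b_k^2\le3b_k.$$

Hence $\sum_k|c_k|^4\le3N$ for some choice of signs, which we fix. For any set $K$ of at most $m$ indices, the Cauchy–Schwarz inequality gives

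$$\sum_{k\in K}|c_k|^2\le(3Nm)^{1/2}\le N/2.$$

The squared distance from $\psi$ to the span of $\{\phi_k\}_{k\in K}$ equals $N-\sum_{k\in K}|c_k|^2$, which is at least $N/2$. So $t:=2^{-n/2}\psi$ satisfies

$$\sigma_m(t,\Phi)_2^2\ge2^{-n-1}N\gg M_n.\qquad∎$$

## 5. Further Remarks

**Remark 5.1.** Theorems 2.1, 2.2, 3.1 and 3.2 of [T2] concern two other thresholding rules. They order the terms by $2^{-a|s|}|f_I|$ with $a>-1/2$, or by $\|f_IU_I\|_b$ with $1<b<\infty$. Those theorems assume $\max(q,2)\le p<\infty$, and also $q\le2$ in the case of $MW_q^r$. They follow from Theorems 3.1 and 4.1 above with $u=q$, $v=p$, and $\gamma=a+1/2$ or $\gamma=1/b$. Indeed, (3.1) becomes

$$r>\max\{\gamma(p/q-1),\,1/q-\gamma\},$$

which is the condition imposed in [T2].

**Remark 5.2.** A reader who prefers to assume the Littlewood–Paley theorem,

$$\|f\|_p\asymp\Big\|\Big(\sum_s|\delta_s(f)|^2\Big)^{1/2}\Big\|_p,\qquad1<p<\infty,$$

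may skip the proof of Lemma 2.1. At each point $x$, the quadratic mean of the numbers $|\delta_s(f)(x)|$, $|s|=l$, lies between their means of orders $u$ and $v$. Together with (2.1), this gives both inequalities of the lemma.
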